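# Realizing $g$-Leakage without Arbitrary Correlations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bordenabe and Smith proved that every $g$-leakage is the min-entropy leakage of a correlated secret, if arbitrary correlations are admitted. We show that two narrow kinds of correlation suffice. First, let the secret be one of $M$ i.i.d. records, each sent through the channel. For every gain function there is a *deterministic* function of the records, independent of the prior and the channel, whose min-entropy leakage approaches the $g$-leakage exponentially fast in $M$, unless the channel reveals its input completely. The exponential order is optimal. For a full-support prior, and uniformly over channels obeying a fixed nontrivial bound on posterior Bayes vulnerability, accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ records for every gain function not already equivalent to a partition. As a consequence, deterministic properties of i.i.d. records characterize composition refinement. Second, for a real-valued secret $Y$, every $g$-leakage is *exactly* the min-entropy leakage of $Y$ plus independent noise, possibly under a reweighted prior, if and only if the values of $Y$ form a Sidon set. Finally, for full-support priors, we find all scales at which additive $g$-leakage is an additive Dalenius leakage.**

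***Index Terms*—Information leakage, Dalenius leakage, composition refinement, randomness extraction.**

## I. Introduction

In quantitative information flow, a channel $D$ is an acceptable replacement for a channel $C$ if no adversary does better against $D$. Adversaries are described by gain functions [2], and one may doubt that all of these deserve protection against. Bordenabe and Smith [1, Theorem 4.1] answered this doubt. They showed that the $g$-leakage of a secret $Y$ is always the min-entropy leakage of another secret $X$, suitably correlated with $Y$.

Their correlation, however, is the gain matrix itself, weighted by the prior and normalized, so an implausible gain function becomes an equally implausible correlation. Related equivalences [4], [5] also let $X$ be an arbitrary randomized function of $Y$. The randomization appears essential, since deterministic functions of $Y$ can miss leakage altogether [6, Example 3].

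A small example suggests a way around this. Let $Y$ be a uniform bit, and consider two channels:

| $C$ | 0 | 1 |
|---|---|---|
| 0 | 3/4 | 1/4 |
| 1 | 1/4 | 3/4 |

| $D$ | 0 | 1 | $\bot$ |
|---|---|---|---|
| 0 | 1/2 | 0 | 1/2 |
| 1 | 0 | 1/2 | 1/2 |

Replacing $C$ by $D$ is unsafe, because $D$ sometimes reveals $Y$ with certainty. No function of $Y$ detects this, as both channels let the adversary guess $Y$ with probability $3/4$. Now take two independent bits, release each through the channel, and ask whether both are 1. The best answer is right with probability $25/32$ under $C$ and $26/32$ under $D$.

Our main goal is to show that this phenomenon is general. We make the following contributions.

- Every $g$-leakage is the limit of the min-entropy leakages of deterministic properties of i.i.d. records, for all channels that do not reveal a record completely. The properties depend on neither the prior nor the channel. Hence, under any one full-support prior, such properties characterize composition refinement (Section IV).
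- For a full-support prior $\psi$, and uniformly over channels of posterior Bayes vulnerability at most $v$, where $V[\psi]<v<1$, there is a dichotomy. Either one record realizes $g$ exactly, or $\Theta(\log(1/\varepsilon))$ records are necessary and sufficient for accuracy $\varepsilon$ (Section V).
- The exact equivalence of [1] holds with $X=Y+N$, for independent noise $N$, precisely when the real values of $Y$ have distinct differences. Any finite secret can be labeled in this way (Section VI).
- For full-support priors, we determine the scales at which the equivalence holds for additive leakage, a case left open in [1, Section VI] (Section VII).

Section II fixes notation, and Section III introduces the database model. Section VIII discusses earlier work, and Section IX concludes.

## II. Technical Background

### A. Vulnerability and leakage

The secret takes values in a set $\mathcal Y$ of size $n\ge2$ and has prior $\psi$, with least entry $\psi_{\min}$. All alphabets are finite, and $\log$ has base 2. For a gain function $g:\mathcal W\times\mathcal Y\to[0,1]$ and a nonnegative vector $c$, put

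$$V_g[c]=\max_w\sum_y g(w,y)c_y,\qquad V[c]=\max_y c_y .$$

The second quantity is *Bayes vulnerability*. Let $C$ be a channel matrix with columns $C_z$, and let $\circ$ denote the entrywise product. The posterior vulnerability is

$$V_g[\psi,C]=\sum_z V_g[\psi\circ C_z]=\mathbb E\,V_g[q],$$

where $q$ is the posterior determined by the random output. We define $V[\psi,C]$ likewise. Multiplicative and additive leakage are

$$\mathcal L_g(\psi,C)=\log\frac{V_g[\psi,C]}{V_g[\psi]},\qquad \mathcal L_g^+(\psi,C)=V_g[\psi,C]-V_g[\psi].$$

Whenever $\mathcal L_g$ appears, we assume $V_g[\psi]>0$.

### B. Composition refinement

We write $C\sqsubseteq_\circ D$ if $D=CR$ for some channel $R$. We use Blackwell's theorem [7], [8] in its fixed-prior form [9, Theorem 4].

*Theorem 2.1:* Let $\psi$ have full support. Then $C\sqsubseteq_\circ D$ if and only if $V_g[\psi,D]\le V_g[\psi,C]$ for every $g$.

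### C. Dalenius leakage

A *correlation* is a joint distribution $J$ of a secret $X$ and the channel input $Y$. The posterior Bayes vulnerability of $X$ is

$$DV[J,C]=\sum_z\max_x\sum_yJ_{xy}C_{yz},$$

and $DV[J]$ is its prior Bayes vulnerability. We write $\mathcal{DL}(J,C)$ for the logarithm of their ratio and $\mathcal{DL}^+(J,C)$ for their difference.

*Theorem 2.2 ([1, Theorem 4.1]):* For every $\psi$ and $g$ there is a $J$ with $\mathcal L_g(\psi,C)=\mathcal{DL}(J,C)$. Conversely, for every $J$ with $Y$-marginal $\psi$ there is a $g$ satisfying this equation.

The constructions in [1] do not depend on $C$. We keep this feature, since it is what allows two channels to be compared.

## III. Database Scenarios

A *database* consists of independent records $Y_1,\dots,Y_M$, each with distribution $\psi$. Every record passes through its own independent use of $C$, and the adversary sees all the outputs $Z_1,\dots,Z_M$.

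*Definition 3.1:* A *property* of $M$ records is a function $f$ on $\mathcal Y^M$, with any set of values. Its vulnerability and min-entropy leakage are

$$V^f[\psi,C]=\mathbb E\max_x\Pr[f(Y_1,\dots,Y_M)=x\mid Z_1,\dots,Z_M],\qquad \mathcal L^f(\psi,C)=\log\frac{V^f[\psi,C]}{V^f[\psi]},$$

where $V^f[\psi]$ is the probability of guessing $f$ with no observation.

This is a Dalenius scenario in which the correlation is deterministic and no record bypasses the channel.

Given the outputs, the database has a product distribution $q=q_1\times\dots\times q_M$, whose factors are independent random posteriors of $C$. Write $f(q)$ for the distribution of $f$ under $q$. Then

$$V^f[\psi,C]=\mathbb E\,V[f(q)]\ \ge\ \mathbb E\,V[q]=V[\psi,C]^M. \tag{1}$$

Our first tool replaces a gain function by a deterministic function, at a cost governed by $V[q]$.

*Lemma 3.1:* Let $\kappa:\mathcal W\times\Omega\to[0,1]$ satisfy $\sum_w\kappa(w,\omega)\le1$ for every $\omega$. Let $Q$ be a finite nonempty set of distributions on $\Omega$, and let $\Lambda\ge\ln(4|\mathcal W||Q|)$. There is a function $f$ on $\Omega$ such that, for all $q\in Q$,

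$$\Big|\sqrt{V[f(q)]}-\sqrt{V_\kappa[q]}\Big|\le\sqrt{\Lambda V[q]}.$$

*Proof:* Take $\Omega$ and $\mathcal W$ to be disjoint. Independently for each $\omega$, set $f(\omega)=w$ with probability $\kappa(w,\omega)$, and set $f(\omega)=\omega$ with the remaining probability.

Fix $q$ and $w$. Put $b=V[q]$, $S=q(f^{-1}(w))$ and $\mu=\sum_\omega q_\omega\kappa(w,\omega)$. Then $S$ has mean $\mu$ and is a sum of independent variables in $[0,b]$. Since $e^{hx}-1\le x(e^h-1)$ for $x\in[0,1]$ and real $h$, we have

$$\mathbb E\,e^{hS/b}\le\exp\big((e^h-1)\mu/b\big).$$

For $\mu,\sigma>0$, choose $e^h=\sqrt{\sigma/\mu}$. Markov's inequality bounds $\Pr[S\ge\sigma]$ if $\sigma>\mu$, and $\Pr[S\le\sigma]$ if $\sigma<\mu$, by

$$\exp\frac{(e^h-1)\mu-h\sigma}{b}\le\exp\Big(-\frac{(\sqrt\sigma-\sqrt\mu)^2}{b}\Big),$$

where we used $h\ge1-e^{-h}$. Hence $|\sqrt S-\sqrt\mu|\le\sqrt{\Lambda b}$ except with probability at most $2e^{-\Lambda}$. This is also true if $\mu=0$, since then $S=0$.

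By a union bound, some $f$ satisfies this inequality for all $q$ and $w$ at once. Taking maxima over $w$ preserves it. Every value of $f$ outside $\mathcal W$ has probability at most $b\le\Lambda b$, so including those values preserves it too. ■

## IV. A Deterministic Equivalence

We now prove our main theorem. The first record plays the role of the original secret. The adversary's remaining uncertainty about the database supplies the randomness that Theorem 2.2 places in the correlation.

*Theorem 4.1:* Let $g$ be a nonzero gain function and let $M\ge1$. Put

$$\lambda=\frac1{\max_y\sum_wg(w,y)},\qquad \Lambda=\ln(4|\mathcal W|)+nM\ln(Mn^{M+1}).$$

There is a property $f$ of $M$ records such that, for **every** prior $\psi$ and **every** channel $C$,

$$\Big|\sqrt{V^f[\psi,C]}-\sqrt{\lambda V_g[\psi,C]}\Big|\le\sqrt{8\Lambda\,V[\psi,C]^M}. \tag{2}$$

Moreover, if $\gamma=\sqrt{8\Lambda V[\psi,C]^M/(\lambda V_g[\psi])}$ is at most $1/2$, then

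$$|\mathcal L^f(\psi,C)-\mathcal L_g(\psi,C)|\le7\gamma .$$

Since $\Lambda$ is polynomial in $M$, the error decays exponentially whenever $V[\psi,C]<1$.

*Proof:* Let $T=Mn^{M+1}$. At most $(T+1)^{n-1}\le T^n$ distributions on $\mathcal Y$ have all their entries in $\frac1T\mathbb Z$. Let $Q$ consist of the products of $M$ of them, so that $|Q|\le T^{nM}$. Obtain $f$ from Lemma 3.1 with

$$\Omega=\mathcal Y^M,\qquad\kappa(w,(y_1,\dots,y_M))=\lambda g(w,y_1).$$

Let $q=q_1\times\dots\times q_M$ be any product distribution, and put $b=V[q]\ge n^{-M}$. Rounding cumulative sums moves each $q_i$ to the grid at $\ell_1$ cost at most $n/T$. This gives $q'\in Q$ with

$$\|q-q'\|_1\le Mn/T=n^{-M}\le b.$$

In particular, $V[q']\le2b$. Both $V[f(\cdot)]$ and $V_\kappa[\cdot]$ are maxima of expectations of $[0,1]$-valued functions, so each changes by at most $b/2$ between $q$ and $q'$. Their square roots therefore change by at most $\sqrt{b/2}$. As $V_\kappa[q]=\lambda V_g[q_1]$, we obtain

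$$\Big|\sqrt{V[f(q)]}-\sqrt{\lambda V_g[q_1]}\Big|\le2\sqrt{b/2}+\sqrt{2\Lambda b}\le\sqrt{8\Lambda V[q]}. \tag{3}$$

Now let $q$ be the random posterior of the database. Then

$$\begin{array}{lll}
&\Big|\sqrt{V^f[\psi,C]}-\sqrt{\lambda V_g[\psi,C]}\Big|^2&\\[2pt]
\le&\mathbb E\,\Big|\sqrt{V[f(q)]}-\sqrt{\lambda V_g[q_1]}\Big|^2&\text{(triangle inequality in }L^2)\\[2pt]
\le&8\Lambda\,\mathbb E\,V[q]&\text{(by (3))}\\[2pt]
=&8\Lambda\,V[\psi,C]^M&\text{(by (1))}
\end{array}$$

which proves (2).

Apply (2) to $C$ and to the one-output channel. Since $V[\psi]\le V[\psi,C]$ and $V_g[\psi]\le V_g[\psi,C]$, both

$$\frac{V^f[\psi,C]}{\lambda V_g[\psi,C]}\quad\text{and}\quad\frac{V^f[\psi]}{\lambda V_g[\psi]}$$

lie in $[(1-\gamma)^2,(1+\gamma)^2]$. The leakages thus differ by at most $2\log\frac{1+\gamma}{1-\gamma}$. By convexity, this is at most $(4\log3)\gamma\le7\gamma$. ■

The term $V[\psi,C]^M$ in (2) cannot be avoided in general. If $\lambda V_g[\psi,C]\le\frac14V[\psi,C]^M$, then (1) makes the left side of (2) at least $\frac12V[\psi,C]^{M/2}$ for every $f$.

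### A. A property built from checksums

The property above was chosen at random. With a different error bound, it can be computed from the first record and modular checksums of the others.

Identify $\mathcal Y$ with a subset of $\mathbb F_p$, for a prime $p\ge n$. For the random posterior $q$ of a single record, put

$$\beta=\max_{a\in\mathbb F_p\setminus\{0\}}\mathbb E\,\Big|\sum_yq_ye^{2\pi iay/p}\Big|.$$

If $V[\psi,C]<1$, then some posterior has at least two points in its support, and so $\beta<1$.

*Theorem 4.2:* Let $g$ and $\lambda$ be as in Theorem 4.1. Let $A$ be a $k\times(M-1)$ matrix over $\mathbb F_p$ such that $\xi A$ has at least $d$ nonzero entries for every $\xi\ne0$. Put $S=A(Y_2,\dots,Y_M)^{\mathsf T}$. There is a function $f$ of $(Y_1,S)$ such that, for all $\psi$ and $C$,

$$|V^f[\psi,C]-\lambda V_g[\psi,C]|\le p^{-k}+p^k\beta^d .$$

*Proof:* For each $y$, set $f(y,s)=w$ on $\lfloor\lambda g(w,y)p^k\rfloor$ values of $s$, using disjoint sets for different $w$. Set $f(y,s)=s$ on the remaining values.

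Condition on the outputs, so that $S$ and $Y_1$ are independent. If $S$ were uniform, the vulnerability of $f$ would be within $p^{-k}$ of $\lambda V_g[q_1]$. The true vulnerability differs from that one by at most the total variation distance of $S$ from uniform. By Fourier inversion, this distance is at most

$$\sum_{\xi\ne0}\big|\mathbb E[e^{2\pi i\,\xi\cdot S/p}\mid Z_1,\dots,Z_M]\big|.$$

Each term factors over the records, so its expectation is at most $\beta^d$. ■

For every sufficiently small $c>0$ and large $M$, the Gilbert–Varshamov bound supplies such matrices with $k=\lfloor cM\rfloor$ and $d\ge M/4$. A suitable $c$ therefore gives exponentially small error on any class of channels whose $\beta$ is bounded away from 1.

### B. Consequences for composition refinement

*Corollary 4.3:* Fix any full-support prior $\psi$. Then $C\sqsubseteq_\circ D$ if and only if $\mathcal L^f(\psi,D)\le\mathcal L^f(\psi,C)$ for every $M$ and every property $f$ of $M$ records.

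More precisely, suppose that $V_g[\psi,D]-V_g[\psi,C]=\delta>0$, and that $V[\psi,C]$ and $V[\psi,D]$ are at most $v<1$. Then some property of $M$ records leaks more under $D$ as soon as $128\Lambda v^M<\lambda\delta^2$.

*Proof:* For the quantitative statement, note that

$$\sqrt{\lambda V_g[\psi,D]}-\sqrt{\lambda V_g[\psi,C]}\ge\sqrt\lambda\,\delta/2>2\sqrt{8\Lambda v^M}.$$

Thus (2) gives $V^f[\psi,D]>V^f[\psi,C]$.

If $D=CR$, the outputs of $D$ can be simulated from those of $C$ record by record, so no property leaks more under $D$.

Suppose instead that $C\not\sqsubseteq_\circ D$. Then $V[\psi,C]<1$, since a channel that reveals $Y$ can simulate every channel. If $V[\psi,D]=1$, take $M=1$ and let $f$ be the identity. Otherwise, Theorem 2.1 provides a $g$ to which the quantitative statement applies. ■

So a designer who cares only about one-try guessing of deterministic properties of uniformly random records is already committed to composition refinement.

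For fixed $n$, $|\mathcal W|$ and $v$, the corollary uses $O(\log(1/\delta))$ records. This order is needed.

*Example 4.1:* Let the records be uniform bits, and let $D$ erase with probability $1/2$. Let $C$ erase with probability $1/4$, and flip an unerased bit with probability $\eta\in(0,1/2]$. Let $g$ have rows $(1,0)$ and $(0,\eta)$. Then $V_g[\psi,C]=1/2$ and $V_g[\psi,D]=1/2+\eta/4$, so $\delta=\eta/4$.

Let $f$ be a nonconstant property of $M$ records, depending on record $i$. First omit the flips, and couple the erasures so that $D$ erases whenever $C$ does. With probability $\frac14\cdot2^{-(M-1)}$, channel $C$ erases nothing and $D$ erases only record $i$. In that event the adversary never errs under $C$, and errs with probability at least $2^{-M}$ under $D$. Restoring the flips costs at most $M\eta$. Hence

$$V^f[\psi,C]-V^f[\psi,D]\ge2^{-2M-1}-M\eta .$$

Any property that leaks more under $D$ therefore has $M=\Omega(\log(1/\delta))$.

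## V. Bounding the Number of Records

Could a better construction make Theorem 4.1 exact, or make it converge faster than exponentially? We show that this is possible only when a single record already suffices.

A *rectangle* in $\mathcal Y^M$ is obtained by allowing two values in each of two coordinates and fixing all other coordinates. It has four sides and two diagonals. A side or diagonal is *cut* if $f$ differs at its ends. The *excess* of a rectangle is the number of cut sides minus the number of cut diagonals.

*Lemma 5.1:* Every rectangle has nonnegative excess. If $f$ depends on at least two records, then some rectangle has excess at least 1.

*Proof:* The number of cut sides is 0, 2, 3 or 4. If it is 0, then $f$ is constant on the rectangle. If it is 3 or 4, the excess is positive. If exactly two adjacent sides are cut, then one diagonal is cut, and the excess is 1. If exactly two opposite sides are cut, then the excess is 0, and on this rectangle $f$ depends on only one coordinate.

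Suppose that every excess is 0 and $f$ is nonconstant. After reordering coordinates, $f(a,\mathbf y)\ne f(b,\mathbf y)$ for some $a,b\in\mathcal Y$ and $\mathbf y\in\mathcal Y^{M-1}$. By the case analysis, changing one coordinate of $\mathbf y$ changes neither value. Repeating this shows that $f(a,\cdot)$ and $f(b,\cdot)$ are constant. For any other $a'$, the value $f(a',\mathbf y)$ differs from one of these two, so the same argument makes $f(a',\cdot)$ constant. Thus $f$ depends on one record only. ■

*Lemma 5.2:* If $P(x)=\sum_{j=0}^MP_jx^j$ satisfies $|P|\le E$ on $[0,a]$, then $\sum_j|P_j|a^j\le11^ME$.

*Proof:* Rescale to $a=1$, and interpolate at the points $k/M$. The absolute coefficients of the $k$th Lagrange polynomial sum to at most $2^MM^M/(k!(M-k)!)$. Summing over $k$ gives $4^MM^M/M!\le(4e)^M\le11^M$. ■

For the rest of this section, fix a full-support prior $\psi$ and a number $v$ with $V[\psi]<v<1$. Put

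$$\mathcal C_v=\{C:V[\psi,C]\le v\},\qquad u=\frac{v-V[\psi]}{1-V[\psi]},\qquad\theta=\frac{u\,\psi_{\min}}{121}.$$

*Theorem 5.3:* Let $f$ be a property of $M$ records that depends on at least two of them. For every gain function $g$ and all real numbers $\alpha,\alpha'$,

$$\sup_{C\in\mathcal C_v}\big|V^f[\psi,C]-\alpha V_g[\psi,C]-\alpha'\big|\ge\frac{\theta^M}{8(n-1)^2}.$$

*Proof:* Call the supremum $E$. We construct channels on which $V_g$ is affine in a parameter $t$, while $V^f$ has a quadratic term.

Let $\delta_y$ be the point distribution at $y$. For each ordered pair $a\ne b$, let $q_{ab}=\frac34\delta_a+\frac14\delta_b$. Put $\tau=\psi_{\min}/(n-1)$. For $\rho\in[0,1]$ and $t\in[0,\tau]$, let $C^{\rho,t}$ have the following outputs:

| Output | Probability | Posterior |
|---|---|---|
| $\bot$ | $1-\rho$ | $\psi$ |
| $y\in\mathcal Y$ | $\rho(\psi_y-(n-1)t)$ | $\delta_y$ |
| $(a,b)$, $a\ne b$ | $\rho t$ | $q_{ab}$ |

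The posteriors average to $\psi$, so the table defines a channel. If $\rho\le u$, then

$$V[\psi,C^{\rho,t}]\le(1-\rho)V[\psi]+\rho\le v.$$

The posteriors do not depend on $\rho$ or $t$. Therefore

$$P(\rho,t)=V^f[\psi,C^{\rho,t}]-\alpha V_g[\psi,C^{\rho,t}]-\alpha'$$

is a polynomial of degree at most $M$ in each variable, and $|P|\le E$ on $[0,u]\times[0,\tau]$. Lemma 5.2, applied in $\rho$, gives $|P(1,t)|\le(11/u)^ME$ on $[0,\tau]$. Let $K$ be the coefficient of $t^2$ in $P(1,t)$. Applying the lemma in $t$ gives

$$|K|\,\tau^2\le(121/u)^ME. \tag{4}$$

We now compute $K$. As $V_g[\psi,C^{1,t}]$ is affine in $t$, the number $-K$ is the coefficient of $t^2$ in the error probability $1-V^f[\psi,C^{1,t}]$. Write $[q]$ for a unit mass at the posterior $q$. The distribution of a single record's posterior is

$$\sum_y\psi_y[\delta_y]+t\sum_{a\ne b}\Delta_{ab},\qquad\text{where }\Delta_{ab}=[q_{ab}]-\tfrac34[\delta_a]-\tfrac14[\delta_b].$$

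A quadratic term in its $M$-fold product chooses two coordinates $i<j$, carrying some $\Delta_{ab}$ and $\Delta_{a'b'}$. Every other coordinate $l$ is fixed at a value $y_l$, with weight $\psi_{y_l}$.

Let $F$ be the resulting restriction of $f$ to coordinates $i$ and $j$. Let $r(q,q')$ be the least probability of error in guessing $F$ under $q\times q'$, and extend $r$ bilinearly to signed combinations of unit masses.

Under $q_{ab}\times q_{a'b'}$, the point $(a,a')$ has probability $9/16$, so $F(a,a')$ is the best guess. Hence

$$r(q_{ab},q_{a'b'})=\tfrac3{16}\mathbf 1_{F(b,a')\ne F(a,a')}+\tfrac3{16}\mathbf 1_{F(a,b')\ne F(a,a')}+\tfrac1{16}\mathbf 1_{F(b,b')\ne F(a,a')}.$$

Similarly,

$$r(q_{ab},\delta_{y'})=\tfrac14\mathbf 1_{F(a,y')\ne F(b,y')},\qquad r(\delta_y,q_{a'b'})=\tfrac14\mathbf 1_{F(y,a')\ne F(y,b')},\qquad r(\delta_y,\delta_{y'})=0.$$

On expanding, the terms with coefficient $3/16$ cancel, leaving

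$$r(\Delta_{ab},\Delta_{a'b'})=\tfrac1{16}\Big(\mathbf 1_{F(a,a')\ne F(b,b')}-\mathbf 1_{F(a,b')\ne F(b,b')}-\mathbf 1_{F(b,a')\ne F(b,b')}\Big).$$

Sum this over the four orientations of the rectangle $\{a,b\}\times\{a',b'\}$. Each diagonal and each side occurs twice, so the sum is $-1/8$ times the excess. Consequently

$$K=\frac18\sum_{\text{rectangles}}\Big(\prod_{l\ne i,j}\psi_{y_l}\Big)\cdot\text{excess}\ \ge\ \frac{\psi_{\min}^{M-2}}8,$$

by Lemma 5.1. Substituting into (4) completes the proof. ■

For a nonzero gain function $g$, let $M_g(\varepsilon)$ be the least $M$ for which some property of $M$ records satisfies

$$|\mathcal L^f(\psi,C)-\mathcal L_g(\psi,C)|\le\varepsilon\quad\text{for all }C\in\mathcal C_v .$$

*Theorem 5.4 (Dichotomy):* For every nonzero gain function $g$, exactly one of the following holds.

- Some property of a single record has $\mathcal L^f(\psi,C)=\mathcal L_g(\psi,C)$ for all channels $C$.
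- No property of any number of records is exact on $\mathcal C_v$, and as $\varepsilon\to0$,

$$(1-o(1))\frac{\log(1/\varepsilon)}{\log(1/\theta)}\ \le\ M_g(\varepsilon)\ \le\ (2+o(1))\frac{\log(1/\varepsilon)}{\log(1/v)}.$$

*Proof:* The alternatives are exclusive, and the upper bound follows from Theorem 4.1. Suppose that the first alternative fails.

Given any channel $C$, run it with probability $u$ and otherwise output a new symbol. The resulting channel lies in $\mathcal C_v$. For every gain function $h$ on $\mathcal Y$, its posterior vulnerability is $uV_h[\psi,C]+(1-u)V_h[\psi]$. A single-record property is such a gain function, so if it were exact on $\mathcal C_v$, it would be exact on all channels. As $\mathcal Y$ has finitely many partitions, there is an $\varepsilon_0>0$ such that every property depending on at most one record has worst-case error at least $\varepsilon_0$ on $\mathcal C_v$.

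Now let $f$ have error at most $\varepsilon<\min(\varepsilon_0,1)$. Then $f$ depends on at least two records. With $\alpha=V^f[\psi]/V_g[\psi]$, every $C\in\mathcal C_v$ satisfies

$$|V^f[\psi,C]-\alpha V_g[\psi,C]|\le(2^\varepsilon-1)V^f[\psi,C]\le\varepsilon .$$

Theorem 5.3 gives $\varepsilon\ge\theta^M/(8(n-1)^2)$. This excludes $\varepsilon=0$ and proves the lower bound. ■

The two leading constants differ, but they can have the same order even as $n$ grows. For a uniform prior and $v=n^{-1/2}$, we have $u=1/(\sqrt n+1)$, and both are $\Theta(1/\log n)$.

## VI. An Exact Equivalence by Adding Noise

By Theorem 5.4, exactness generally needs some randomness in the correlation. We show that adding independent noise to $Y$ provides enough. The following lemma will give the converse statements here and in the next section.

*Lemma 6.1:* Let $H$ be a positively homogeneous function on nonnegative vectors. If $\sum_zH(C_z)$ is the same for all channels $C$, then $H$ is linear.

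*Proof:* For $c+c'\le\mathbf 1$, compare the channel with columns $c,\ c',\ \mathbf 1-c-c'$ to the channel with columns $c+c',\ \mathbf 1-c-c'$. This gives $H(c)+H(c')=H(c+c')$. Homogeneity removes the restriction $c+c'\le\mathbf 1$. ■

A set $\mathcal Y\subset\mathbb R$ is a *Sidon set* if the differences $a-b$, over ordered pairs $a\ne b$, are all distinct. The labels $2,4,\dots,2^n$ are an example.

*Theorem 6.2:* For $\mathcal Y\subset\mathbb R$, the following are equivalent.

- $\mathcal Y$ is a Sidon set.
- For every $\psi$ and $g$ there are a prior $\varphi$ and a finitely supported noise $N$, independent of $Y\sim\varphi$, such that the joint distribution $J$ of $(Y+N,Y)$ satisfies $\mathcal{DL}(J,C)=\mathcal L_g(\psi,C)$ for all $C$.

In the Sidon case, $N$ can be chosen independently of $\psi$, with at most $n|\mathcal W|$ values. If moreover $\max_wg(w,y)$ is the same for all $y$, one can take $\varphi=\psi$.

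*Proof:* For any noise $N$, put $G(c)=\max_x\sum_yc_y\Pr[N=x-y]$. Then $DV[J,C]=\sum_zG(\varphi\circ C_z)$.

Suppose that $\mathcal Y$ is Sidon. Put $m_y=\max_wg(w,y)$. Let $\hat g(w,y)=g(w,y)/m_y$, taking $\hat g(w,y)=1$ if $m_y=0$. Let $\varphi_y$ be proportional to $\psi_ym_y$. Choose real numbers $t_w$ whose mutual distances exceed twice the diameter of $\mathcal Y$, and set

$$\Pr[N=t_w-y]=\hat g(w,y)/S,\qquad S=\sum_{w,y}\hat g(w,y).$$

The guess $x=t_w$ earns $\sum_y\hat g(w,y)c_y/S$.

Consider any other guess $x$. A value $y$ contributes only if $x-y=t_w-y'$ for some $w$ and $y'$. By the spacing, all contributing values use the same $w$. They therefore share the difference $y-y'=x-t_w\ne0$, and the Sidon condition leaves at most one of them. So $x$ earns at most $c_y/S$ for a single $y$. Since $\max_w\hat g(w,y)=1$, some $t_w$ earns at least as much.

Thus $G=V_{\hat g}/S$, and

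$$DV[J,C]=\frac{V_g[\psi,C]}{S\sum_y\psi_ym_y}\quad\text{for all }C. \tag{5}$$

Dividing by the same identity for the one-output channel gives equality of the leakages.

Conversely, suppose that $a-b=a'-b'\ne0$ with $(a,b)\ne(a',b')$. Then $\{a,b\}\ne\{a',b'\}$. Partition $\mathcal Y$ into $\{a',b'\}$ and singletons, let $g$ pay 1 for naming the block of $Y$, and let $\psi$ be uniform. On vectors supported on a given pair of values, $V_g$ is linear if the pair is $\{a',b'\}$, and is a nonlinear maximum otherwise.

If suitable $\varphi$ and $N$ existed, then $DV[J,C]=\alpha V_g[\psi,C]$ for all $C$, with some $\alpha>0$. By Lemma 6.1, $G(\varphi\circ c)-\alpha V_g[\psi\circ c]$ would be linear in $c$. Every $y$ belongs to a pair on which $V_g$ is nonlinear, which forces $\varphi_y>0$. Hence $G$ would be linear on $\{a',b'\}$ and nonlinear on $\{a,b\}$. But these pairs are translates, so the two restrictions of $G$ are the same function. ■

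Channel matrices do not depend on the labels of their inputs. Theorem 6.2 therefore implies the first half of Theorem 2.2 for every finite secret, with a correlation of the special form $X=Y+N$.

## VII. Additive Leakage

The construction of [1] multiplies additive leakage by a normalizing constant, and that paper leaves open whether a useful additive equivalence exists. We find all constants that any correlation can achieve.

Call $g$ *irredundant* if each guess is the unique best guess under some full-support prior. Deleting guesses makes any $g$ irredundant without changing $V_g$. Put

$$g_0(w,y)=g(w,y)-\min_{w'}g(w',y),\qquad s_y=\sum_wg_0(w,y).$$

*Theorem 7.1:* Let $g$ be irredundant, let $\psi$ have full support, and let $\sigma>0$. There is a correlation $J$ with

$$\mathcal{DL}^+(J,C)=\sigma\,\mathcal L^+_g(\psi,C)\quad\text{for all }C \tag{6}$$

if and only if $\sigma\sum_y\psi_ys_y\le1$. There is one with $Y$-marginal $\psi$ if and only if $\sigma\max_ys_y\le1$. In both cases, the least possible number of values of $X$ is $|\mathcal W|$.

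*Proof:* For sufficiency, set $J_{wy}=\sigma\psi_yg_0(w,y)+h_y$ with $h_y\ge0$. The first condition lets us choose $h$ so that $J$ has total mass 1. The second lets us take $h_y=\psi_y(1-\sigma s_y)/|\mathcal W|$, which gives marginal $\psi$. In both cases $J_{wy}-\sigma\psi_yg(w,y)$ does not depend on $w$. So $DV[J,C]-\sigma V_g[\psi,C]$ does not depend on $C$, which is (6).

For necessity, (6) and Lemma 6.1 give a vector $h$ such that

$$\max_x\sum_yJ_{xy}c_y=\max_w\sum_y\big(\sigma\psi_yg(w,y)+h_y\big)c_y\quad\text{for all }c\ge0.$$

Each $w$ is the unique maximizer on a nonempty open set, which cannot be covered by finitely many hyperplanes. Hence some row $x(w)$ of $J$ satisfies $J_{x(w)y}=\sigma\psi_yg(w,y)+h_y$ for all $y$. These $|\mathcal W|$ rows are distinct. Their nonnegativity forces $h_y\ge-\sigma\psi_y\min_wg(w,y)$, and therefore

$$\sum_xJ_{xy}\ge\sigma\psi_ys_y .$$

Summing over $y$ gives the first condition. Setting the left side equal to $\psi_y$ gives the second. ■

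In particular, the additive equivalence holds without rescaling exactly when $\sum_y\psi_ys_y\le1$.

*Example 7.1:* The gain function $g_{weird}$ of [1] has rows $(153,0,148)$, $(0,289,63)$ and $(42,296,0)$, each divided by 296. It is irredundant, and $s=(195,585,211)/296$. Under the uniform prior, the largest possible scale is $888/991$. If the marginal must be preserved, it is $296/585$.

Our restricted correlations also give scaled additive equivalences, with the prior preserved. By (2), the additive leakage of the properties in Theorem 4.1 tends to $\lambda\mathcal L_g^+(\psi,C)$ whenever $V[\psi,C]<1$. On a Sidon set, apply (5) to the gain function $g(w,y)+1-m_y$. It has the same additive leakage as $g$ and all its column maxima equal 1, so $Y+N$ satisfies (6) with $Y\sim\psi$ and $\sigma=1/S$.

## VIII. Related Work

Gain functions, including those for guessing a property of the secret, were introduced by Alvim et al. [2]. Dalenius leakage was first studied in [3]. The closest work to ours is that of Bordenabe and Smith [1], who proved Theorem 2.2 and used it to justify composition refinement. The idea of justifying refinement by Bayes vulnerability in a sufficiently rich family of contexts goes back to McIver, Meinicke and Morgan [10]. Corollary 4.3 shows that independent repetition and deterministic properties form such a family.

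Saeidian et al. [4, Theorem 2] proved a pointwise equivalence between gain functions and randomized functions of the secret, keeping the prior fixed. Buscemi [5], [11] characterized channel degradation by the guessing probabilities of arbitrarily correlated variables. Shifting and rescaling gains to obtain a probability distribution, as in the sufficiency half of Theorem 7.1, is a known device that appears in [11]. Our addition there is the matching converse.

Issa, Wagner and Kamath [6] defined maximal leakage through randomized functions, and observed that deterministic functions of one secret are too weak. Spreading unused probability over many unlikely values, as we do in Lemma 3.1 and Theorem 4.2, follows their shattering construction.

The techniques of Sections III and IV come from randomness extraction. Turning residual uncertainty into hidden randomness is privacy amplification [12]. Extraction from independent sources by a random function is classical [13], as is extraction by linear codes [14]. The nonnegativity in Lemma 5.1 is the quadrilateral inequality for the discrete metric, familiar from Enflo's notion of roundness [15]. Lemma 5.2 is a standard interpolation estimate. We are not aware of earlier versions of the deterministic equivalence, the dichotomy, or the Sidon characterization.

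## IX. Conclusion

Arbitrary correlations are not needed to account for arbitrary gain functions. Independent noise realizes every $g$-leakage exactly on a Sidon set. Deterministic properties of i.i.d. records realize it in the limit, for channels that do not reveal their input, and they suffice to detect every failure of composition refinement. Theorem 5.4 determines the order of the number of records required. Its leading constant remains open.
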